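# Projection Pursuit with Backfitting Is Nearly Optimal on Piecewise Polynomial Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the population version of projection pursuit regression, with backfitting, to the best $L^2$ approximation by $n$ ridge functions with free directions. Let $R_n(f)$ be the best error. We show that the error after $m$ steps is at most $C\{R_n(f)+e^{-c\sqrt{m/n}}\}$ for all $m$ and $n$, with constants depending on $f$ and the design. This holds for piecewise polynomials under a bounded convex design, for homogeneous functions with some smoothness, and, under the normal design, for finite ridge sums whose profiles have power-law Hermite tails. No incoherence is assumed. Without backfitting the inequality fails. A variant that trims the design satisfies a similar interior bound for every function of positive smoothness.

## 1. Introduction and Statement of Main Results

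Projection pursuit regression (Friedman and Stuetzle (1981)) fits a function of $p\ge2$ variables by a sum of ridge functions,

$$f(x)\approx\sum_{i=1}^n g_i(a_i\cdot x),\tag{1.1}$$

choosing the unit vectors $a_i$ one at a time. Diaconis and Shahshahani (1983) studied the functions for which (1.1) is exact, as cases on which to judge the algorithm. The algorithm need not find a representation that exists: they report Donoho's result that $(xy)^2$, a sum of four terms, takes infinitely many steps. We take up the question this raises. If $n$ well chosen directions give a small error, how many steps does the algorithm need to do as well?

Let $X$ have density $w$, and let $\|\cdot\|$ be the norm of $L^2(w)$. We consider two kinds of design.

**(B)** $w$ is bounded, vanishes off a bounded convex open set $\Omega$, and is bounded away from zero on compact subsets of $\Omega$.

**(G)** $w$ is the standard normal density.

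For a finite set $A$ of directions, let $\Pi_A$ be the space of sums $\sum_{a\in A}g_a(a\cdot x)$ with polynomial profiles $g_a$. Its closure contains all such sums with square integrable terms. Write $P_A$ for the orthogonal projection on this closure, and put

$$d(f,A)=\|f-P_Af\|,\qquad R_n(f)=\inf_{|A|\le n}d(f,A),\qquad \rho(r)=\sup_a\|E(r(X)\mid a\cdot X)\|.$$

*Projection pursuit with backfitting* starts from $A_0=\emptyset$. Given $A_m$, it forms the residual $r_m=f-P_{A_m}f$ and adds to $A_m$ any direction $b$ with

$$\|E(r_m(X)\mid b\cdot X)\|\ge\tfrac12\rho(r_m).\tag{1.2}$$

This is the Friedman–Stuetzle rule, with room for an imperfect search. Refitting the profiles cyclically converges to $P_{A_m}f$, by the theorem of Halperin (1962) on alternating projections.

A function is *piecewise polynomial* if it is a polynomial on each open chamber cut out by finitely many hyperplanes. Our smoothness condition is that, for some $M$ and $s>0$,

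$$\|g(\cdot-y)-g\|\le M|y|^s\qquad(|y|\le1).\tag{1.3}$$

For a profile $g=\sum c_kh_k$, expanded in orthonormal Hermite polynomials, put $\tau_k(g)=\sum_{j\ge k}c_j^2$. Say that $g$ has *exact order* $\beta>0$ if, for positive constants $c,C$ and all $k\ge 0$,

$$\tau_k(g)\ge c(k+1)^{-\beta},\qquad \tau_k(g(2\,\cdot))\le C(k+1)^{-\beta}.$$

Every piecewise polynomial profile that is not a polynomial has an exact order (see the Remark in Section 2).

**THEOREM 1.** *Suppose that one of the following holds.*

*(a) The design is (B), and $f$ is piecewise polynomial.*

*(b) The design is (G), or (B) with $0\in\Omega$, and $f\in L^2(w)$ is positively homogeneous of some degree $q\ge0$ and satisfies (1.3).*

*(c) The design is (G), and $f=P+\sum_{i=1}^Ng_i(a_i\cdot x)$, where $P$ is a polynomial, no two $a_i$ are parallel, and each $g_i$ has an exact order.*

*Then there are $C,c>0$, depending only on $f$ and $w$, such that for all $m,n\ge1$,*

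$$\|r_m\|\le C\big\{R_n(f)+e^{-c\sqrt{m/n}}\big\}.\tag{1.4}$$

Thus $O(n\log^2(1/\varepsilon))$ steps match the best $n$ directions, up to a constant factor and an error $\varepsilon$.

The three cases share one property. To state it, introduce a wider weight $\omega$. In case (G), $\omega$ is the density of $2X$. In case (B), $\omega$ is the indicator of a bounded open set $\Omega^+$ containing all points at distance less than $3$ from $\Omega$. Define $\|\cdot\|_\omega$, $d_\omega$ and $R_n^\omega$ using $L^2(\omega)$.

**DEFINITION.** A function $g\in L^2(\omega)$ is *extendible*, with constant $\kappa\ge1$, if

$$d_\omega(g,A)\le\kappa\,d(g,A)\quad\text{for every finite }A.$$

**THEOREM 2.** *Let the design be (B) or (G). Let $f\in L^2(w)$ be arbitrary, and let $g$ be extendible and satisfy (1.3). When the algorithm is run on $f$,*

$$\|r_m\|\le C\big\{R_n(f)+\|f-g\|+(M+\|f\|)\,e^{-c\sqrt{m/n}}\big\}\qquad(m,n\ge1),$$

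*where $C,c>0$ depend only on $w,\kappa,s$.*

Backfitting cannot be dropped, however the directions are chosen.

**THEOREM 3.** *Take the design (G) with $p=2$, and $f(x,y)=y\,\mathrm{sign}\,x$. Then $f$ satisfies (b) and $R_2(f)=0$. Yet for every sequence of directions $b_m$, the stagewise residuals $s_0=f$, $s_m=s_{m-1}-E(s_{m-1}\mid b_m\cdot X)$ satisfy*

$$\sum_m m^{-1/2}\|s_m\|=\infty .$$

For this $f$ the error is $O(e^{-c\sqrt m})$ with backfitting. Without it, the error is not $O(m^{-1/2-\varepsilon})$ for any $\varepsilon>0$.

**APPLICATION 1.** If $f$ in Theorem 1 is a finite sum of ridge functions, then $\|r_m\|=O(e^{-c\sqrt m})$. Under either design this covers every finite sum with piecewise polynomial profiles, and so every ReLU network with one hidden layer. There may be more directions than variables, at arbitrarily small angles.

**APPLICATION 2.** If $f$ in Theorem 1 has $R_n(f)=O(n^{-\alpha})$, take $n$ to be a small multiple of $m/\log^2m$. This gives

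$$\|r_m\|=O(m^{-\alpha}\log^{2\alpha}m).$$

Under (B), the algorithm therefore attains the best possible exponent on each ReLU network of any depth and on each regression tree. It does not need to know that exponent.

**APPLICATION 3.** For homogeneous functions of degree one, $\kappa$ depends only on the design. Take a design as in (b). For every $f\in L^2(w)$ and every network $g=\sum_{i\le n}c_i(a_i\cdot x)_+$,

$$\|r_m\|\le C\Big\{\|f-g\|+\Big(\|f\|+\sum|c_i|\Big)e^{-c\sqrt{m/n}}\Big\}.$$

Here $C$ and $c$ depend on $w$ alone. The angles between the $a_i$ play no role, and the weights enter the number of steps only through a logarithm.

**APPLICATION 4.** Diaconis and Shahshahani warn that fitted directions can be hard to interpret. In case (c), the true directions are found: each $a_i$ is within an angle $O(e^{-c\sqrt m})$ of a member of $\pm A_m$. The proof is at the end of Section 2.

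Convergence of the stagewise algorithm was proved in general by Jones (1987). The known rates are rates for classes of functions. When $f$ is a sum of ridge functions with summable norms, algorithms with relaxation or refitting have error $O(m^{-1/2})$; see Jones (1992), DeVore and Temlyakov (1996), and Barron, Cohen, Dahmen and DeVore (2008). Siegel and Xu (2022) obtain $O(m^{-1/2-3/(2p)})$ for the dictionary of ReLU units. Maiorov, Oskolkov and Temlyakov (2002) compare greedy ridge approximation on the ball with polynomial approximation. For recent class results on best approximation, see Wang (2026).

Bounds like (1.4), which compare a greedy algorithm with the best approximation of the same function, are called Lebesgue-type inequalities. The standard ones assume incoherence, restricted isometry, or a similar property of the dictionary; see Tropp (2004), Zhang (2011), and Livshitz and Temlyakov (2014). Ridge functions in neighboring directions are arbitrarily highly correlated, so these hypotheses fail here. Elvira, Gribonval, Soussen and Herzet (2021) prove exact recovery for certain other continuous dictionaries. Theorem 3 is a counterpart, for ridge functions, of an example that DeVore and Temlyakov (1996) built from a specially designed dictionary.

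We use invariance in place of incoherence. Whatever directions have been chosen, $\Pi_A$ is preserved by translations, dilations and convolutions. The differential operators of Diaconis and Shahshahani rest on the same fact. Lemma 1 below is related to the uncertainty principle of Logan (1975) and to the frequency tubes of Eldan and Shamir (2016).

All results concern the population algorithm, and the constants depend on the dimension. We do not know whether the square root in (1.4) is needed. Nor do we prove (1.4) for arbitrary $f$. Section 3 treats every function of positive smoothness, at the price of modifying the algorithm.

## 2. Proof and Discussion of Theorems 1, 2 and 3

Multiplying $w$ by a constant does not affect the algorithm, so we assume $w\le1$ and do not require total mass one. Let $H$ bound the integrals of $w$ over hyperplanes. Write $\|\cdot\|_2$ for the unweighted norm, $\sigma$ for the uniform probability on the unit sphere $S$, and

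$$I_0=[0,1],\qquad I_l=(2^{l-1},2^l]\quad(l\ge1).$$

The first lemma gives a local filter that reproduces ridge functions in $n$ given directions and passes little else.

**LEMMA 1.** *Let $|A^*|\le n$, $0<\eta<1$, and let $l_1\ge1$ be an integer. There is a real distribution $\nu$, supported in $|x|\le\frac12$, with $0\le\hat\nu\le1$ and $\nu*u=u$ for all $u\in\Pi_{A^*}$. Moreover, there are sets $E_0,\dots,E_{l_1}\subset S$ with*

$$\sigma(E_l)\le C_\eta\, n\,2^{-l(p-1)},\qquad \hat\nu(t\theta)\le\eta\quad(t\in I_l,\ \theta\notin E_l).$$

*The constant $C_\eta$ depends only on $p$ and $\eta$.*

*Proof.* The real forms of degree $k$ make up a subspace of $L^2(\sigma)$ of dimension $D_k\ge ck^{p-1}$. By rotation invariance, the squares of any orthonormal basis sum to $D_k$ on $S$. The forms vanishing on $A^*$ have codimension at most $n$. Let $Q_k$ be $D_k^{-1}$ times the sum of the squares of an orthonormal basis of this smaller space.

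Then $Q_k$ is a form of degree $2k$ that vanishes on $A^*$. On $S$ we have $0\le Q_k\le1$ and $\int(1-Q_k)\,d\sigma\le n/D_k$. Hence

$$\sigma\{Q_k<\tfrac12\}\le2n/D_k.\tag{2.1}$$

Let

$$B_k(x)=\sum_{j=k}^{10k}\binom{10k}{j}x^j(1-x)^{10k-j}.$$

This polynomial is divisible by $x^k$ and maps $[0,1]$ into itself. By Chebyshev's inequality, $B_k\ge\frac12$ on $[\frac15,1]$.

Put $K=\lceil300\log(1/\eta)\rceil$, and let $l_0$ be least with $2^{l_0}\ge48K$. With $k_l=2^{l-l_0}$ and $t_l=2^{-l}|\xi|$, define

$$F(\xi)=\frac13\sum_{l=l_0}^{l_1}Q_{k_l}\Big(\frac{\xi}{|\xi|}\Big)\,B_{k_l}(\sin^2t_l)\,\frac{\sin^4t_l}{t_l^2},\qquad \hat\nu=(1-F)^K.$$

Since $\sum_l\min(t_l^2,t_l^{-2})\le3$, we have $0\le F\le1$.

The factor $B_{k_l}(\sin^2t_l)$ is divisible by $|\xi|^{2k_l}$. So each summand is the polynomial $Q_{k_l}(\xi)$ times an even entire function $G$ of $|\xi|$, with $|G(t)|\le C\exp(24\cdot2^{-l_0}|\mathrm{Im}\,t|)$. For $z\in\mathbb C^p$ one has $|\mathrm{Im}\sqrt{z\cdot z}|\le|\mathrm{Im}\,z|$. Thus $\hat\nu$ is entire and bounded by a polynomial in $|z|$ times $e^{|\mathrm{Im}\,z|/2}$. The Paley–Wiener–Schwartz theorem gives the support of $\nu$. It is real because $\hat\nu$ is real and even.

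For $a\in A^*$, $F$ vanishes on $\mathbb Ra$, so $\nu*e^{ita\cdot x}=e^{ita\cdot x}$. Differentiating at $t=0$ shows that $\nu$ reproduces $\Pi_{A^*}$.

Take $E_l=S$ for $l<l_0$, and $E_l=\{Q_{k_l}<\frac12\}$ otherwise. The measure bound follows from (2.1). If $t\in I_l$ and $\theta\notin E_l$, then $\sin^2t_l\ge\frac15$, and the $l$th summand alone gives $F(t\theta)\ge1/300$. So $\hat\nu(t\theta)\le\eta$. ■

Fix a smooth even probability density $\phi$ supported in $|x|\le\frac12$. For an integer $L\ge1$ put $\phi_L(x)=2^{Lp}\phi(2^Lx)$. Choose an integer $L_\eta\ge0$ with $|\hat\phi(\xi)|\le\eta$ for $|\xi|\ge2^{L_\eta}$. Take $\nu$ from Lemma 1 with $l_1=L+L_\eta$, and set

$$Tu=\phi_L*\nu*u.$$

**LEMMA 2.** *For $u\in L^2(\mathbb R^p)$ and $r\in L^2(w)$,*

$$|\langle r,Tu\rangle|\le\|u\|_2\,\big\{\eta\|r\|+C_\eta(HnL)^{1/2}\rho(r)\big\}.$$

*Proof.* For $l\le l_1$, let $\hat u_l$ be the restriction of $\widehat{Tu}$ to $\{t\theta:t\in I_l,\ \theta\in E_l\}$. Off these sets the symbol of $T$ has modulus at most $\eta$. So $\|Tu-\sum u_l\|\le\eta\|u\|_2$.

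By Fourier inversion in polar coordinates,

$$u_l(x)=c_p\int_{E_l}\gamma_\theta(\theta\cdot x)\,d\sigma(\theta),\qquad\gamma_\theta(y)=\int_{I_l}\hat u_l(t\theta)e^{ity}t^{p-1}dt.$$

The definition of $\rho$ gives $|\langle r,\gamma_\theta(\theta\cdot x)\rangle|\le\rho(r)H^{1/2}\|\gamma_\theta\|_2$. By Plancherel and Cauchy–Schwarz,

$$\int_{E_l}\|\gamma_\theta\|_2\,d\sigma\le C\,\sigma(E_l)^{1/2}\,2^{l(p-1)/2}\|u_l\|_2\le C_\eta\, n^{1/2}\|u_l\|_2 .$$

Finally, $\sum_l\|u_l\|_2\le(l_1+1)^{1/2}\|u\|_2$ and $l_1+1\le C_\eta L$. ■

The next result says that one more direction removes a definite fraction of the residual. That fraction does not depend on the number or position of the directions already chosen.

**PROPOSITION 1.** *There are constants $c_0=c_0(p)\in(0,1]$ and $\Gamma=\Gamma(p,\kappa)$ with the following property. Let $f\in L^2(w)$, let $g\in L^2(\omega)$ satisfy (1.3), and let $r=f-P_Af\neq0$. Suppose $\kappa\ge1$, $n$ and $L$ are positive integers, and*

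$$d_\omega(g,A)\le\kappa\|r\|,\qquad \|f-g\|+R_n^\omega(g)+M2^{-Ls}\le c_0\|r\|.\tag{2.2}$$

*Then $\rho(r)^2\ge\|r\|^2/(\Gamma HnL)$.*

*Proof.* Put $w^*(x)=\sup_{|y|\le3}w(x+y)$. Let $U$ be convolution with a distribution supported in the unit ball, with symbol bounded by one. Then for every center $z$,

$$\int_{|x-z|<1}|Uu|^2w\le\int_{|x-z|<2}|u|^2w^*.$$

Integrating in $z$ gives

$$\|Uu\|^2\le2^p\int|u|^2w^*.\tag{2.3}$$

In case (B), $w^*\le\omega$. In case (G), $w^*/\omega$ is bounded and tends to zero at infinity. In both cases $\|Uu\|\le C(p)\|u\|_\omega$.

Choose $v\in\Pi_A$ so that $u=g-v$ has $\|u\|_\omega\le2\kappa\|r\|$. Choose $A^*$ with $|A^*|\le n$, and $g^*\in\Pi_{A^*}$ with $\|g-g^*\|_\omega\le2c_0\|r\|$. Form $T$ from $A^*$, with $\eta$ to be fixed below. Since $\nu*g^*=g^*$,

$$f-Tv=(f-g)+(g-\phi_L*g)+\phi_L*(\delta-\nu)*(g-g^*)+Tu,$$

where $\delta$ is the point mass at the origin. By (1.3), (2.2) and (2.3), the first three terms have total norm at most $\|r\|/4$ if $c_0$ is small enough.

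Convolution preserves $\Pi_A$, so $Tv$ is orthogonal to $r$. Also $\langle r,f\rangle=\|r\|^2$. Therefore

$$\tfrac34\|r\|^2\le|\langle r,Tu\rangle|.\tag{2.4}$$

Write $u=u'+u''$, where $u'$ is the restriction of $u$ to a bounded set. In case (B) take this set to be $\Omega^+$. In case (G) take a large ball depending only on $p$ and $\kappa$. By (2.3), this can be done so that

$$\|Tu''\|\le\|u\|_\omega/(8\kappa),\qquad\|u'\|_2\le C_1\|u\|_\omega,\qquad C_1=C_1(p,\kappa)\ge1 .$$

Now fix $\eta=1/(8\kappa C_1)$ and apply Lemma 2 to $u'$. We get

$$|\langle r,Tu\rangle|\le\tfrac12\|r\|^2+2\kappa C_1C_\eta(HnL)^{1/2}\rho(r)\|r\|.$$

Comparison with (2.4) finishes the proof. ■

*Proof of Theorem 2.* Put $e=\|f-g\|$. Extendibility gives

$$d_\omega(g,A_j)\le\kappa(\|r_j\|+e),\qquad R_n^\omega(g)\le\kappa(R_n(f)+e).$$

Let $\Theta=c_0^{-1}\{e+\kappa(R_n(f)+e)+M2^{-Ls}\}$. As long as $\|r_j\|>\Theta$, condition (2.2) holds with $2\kappa$ in place of $\kappa$. By (1.2), $\|r_{j+1}\|^2\le\|r_j\|^2-\rho(r_j)^2/4$. Hence

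$$\|r_m\|\le\max\big\{\Theta,\ \|f\|\,e^{-m/(8\Gamma HnL)}\big\}.$$

For $m\ge n$, take $L=\lceil\sqrt{m/n}\,\rceil$. For $m<n$, use $\|r_m\|\le\|f\|$. ■

It remains to find extendible functions. The next proof uses a decomposition into tangent cones, of the kind found in the Brianchon–Gram formula.

**LEMMA 3.** *Under (B), every piecewise polynomial agrees on $\Omega$ with an extendible piecewise polynomial.*

*Proof.* Fix the hyperplanes and a bound $q$ for the degrees. For a point $z$ and a chamber $C$, let $z\circ C$ be the chamber containing $z+\lambda(x-z)$ for $x\in C$ and small $\lambda>0$. For a piecewise polynomial $u$, let $u_z$ be the function given on each $C$ by the polynomial that $u$ has on $z\circ C$.

Let $z\in\Omega$. For $\lambda$ small, uniformly in $x\in\Omega^+$ off the hyperplanes, $u(z+\lambda(x-z))$ is a polynomial in $\lambda$ of degree at most $q$. The value of this polynomial at $\lambda=1$ is $u_z(x)$. Lagrange interpolation gives

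$$u_z(x)=\sum_{j=0}^qc_j\,u(z+\lambda_j(x-z))\qquad\text{a.e. on }\Omega^+,$$

with $\lambda_j>0$ so small that all arguments lie in a compact subset of $\Omega$. The operator on the right is bounded from $L^2(w)$ to $L^2(\omega)$ and preserves every $\Pi_A$. So, with a constant independent of $A$,

$$d_\omega(u_z,A)\le C_z\,d(u,A).\tag{2.5}$$

Choose a point of $\Omega$ in each chamber that meets $\Omega$, and let $K$ be the convex hull of these points. Put $\psi(x)=\mathrm{dist}(x,K)+\varepsilon|x|^2$, a strictly convex function. For small $\varepsilon$, its minimizer over the closure of each of these chambers lies in $\Omega$. Number the chambers $C_1,\dots,C_t$ so that their minimizers satisfy $\psi(z_1)\le\dots\le\psi(z_t)$.

Starting from the given function $u^0=f$, put

$$u^i=u^{i-1}-(u^{i-1})_{z_i}.$$

We claim that $u^i=0$ on $C_1,\dots,C_i$. This holds on $C_i$ because $z_i\circ C_i=C_i$. For $j<i$ it suffices, by induction, to show that $z_i\circ C_j$ precedes $C_i$.

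If $z_j=z_i$, that chamber is $C_j$. Otherwise its closure contains the points of the segment $(z_i,z_j)$ near $z_i$. These lie in $\Omega$ and have $\psi<\psi(z_i)$ by strict convexity. This proves the claim.

Thus $g=\sum_i(u^{i-1})_{z_i}$ equals $f$ a.e. on $\Omega$. Since $d\le d_\omega$, (2.5) gives $d(u^i,A)\le C\,d(f,A)$ by induction on $i$. Applying (2.5) once more gives $d_\omega(g,A)\le C\,d(f,A)=C\,d(g,A)$. ■

**LEMMA 4.** *Every function in case (c) is extendible and satisfies (1.3).*

*Proof.* We use the Hermite decomposition, as do Donoho and Johnstone (1989). The Hermite space of degree $k$ is isometric to the symmetric $k$-tensors, with $h_k(a\cdot x)$ corresponding to $a^{\otimes k}$. The closure of $\Pi_A$ is the orthogonal sum of the spaces $V_k=\mathrm{span}\{b^{\otimes k}:b\in A\}$.

Fix $i$, write $g_i=\sum c_kh_k$, and put $\delta_k=\mathrm{dist}(a_i^{\otimes k},V_k)$, with $\delta_{-1}=0$. Contraction with a unit vector has norm at most one and maps $V_k$ into $V_{k-1}$. Contracting with $a_i$ shows that $\delta_k$ is nondecreasing.

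For each $j\ne i$, choose a unit vector orthogonal to $a_j$ but not to $a_i$. Contraction with all of these is the tensor form of the product of directional derivatives used by Diaconis and Shahshahani. Apply it to the component of $f$ of degree $k+k_0$, where $k_0$ exceeds both $N$ and $\deg P$. Only the $i$th term survives. Using monotonicity and summing over $k$,

$$\sum_{k\ge0}c_{k+k_0}^2\,\delta_k^2\le C\,d(f,A)^2.\tag{2.6}$$

Dilation preserves $\Pi_A$, so $d_\omega(g_i(a_i\cdot x),A)=d(g_i(2a_i\cdot x),A)$. By summation by parts and the definition of exact order, the square of this distance is

$$\sum_k\tau_k(g_i(2\,\cdot))\,(\delta_k^2-\delta_{k-1}^2)\le C\sum_k\tau_{k+k_0}(g_i)\,(\delta_k^2-\delta_{k-1}^2).$$

The last sum is the left side of (2.6). So $d_\omega(g_i(a_i\cdot x),A)\le C\,d(f,A)$ for each $i$.

Since $d\le Cd_\omega$, it follows that $d(P,A)\le C\,d(f,A)$. By Lagrange interpolation, $P(2x)$ is a linear combination of functions $P(\lambda x)$ with $0<\lambda\le1$. These dilations are bounded on $L^2(w)$, so $d_\omega(P,A)\le C\,d(P,A)$. This proves that $f$ is extendible.

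For (1.3), truncate the Hermite series of $g_i(2\,\cdot)$ at degree $k$. This writes $g_i$ as a polynomial whose derivative has $\omega$-norm $O(k^{1/2})$, plus a remainder of $\omega$-norm $O(k^{-\beta/2})$. Translations by $|y|\le1$ are uniformly bounded from $L^2(\omega)$ to $L^2(w)$. So translation changes the $i$th term by $O(|y|k^{1/2}+k^{-\beta/2})$. Take $k=\lceil1/|y|\rceil$. ■

*Proof of Theorem 1.* We apply Theorem 2 with $\|f-g\|=0$. In case (a), use Lemma 3; piecewise polynomials satisfy (1.3) with $s=\frac12$. In case (c), use Lemma 4.

In case (b), the map $u\mapsto\lambda^{-q}u(\lambda\,\cdot)$ fixes $f$ and preserves every $\Pi_A$. It is bounded from $L^2(w)$ to $L^2(\omega)$ for $\lambda=\frac12$ in case (G), and for small $\lambda$ in case (B). So $f$ is extendible, with $\kappa$ depending only on $q$ and the design. ■

**Remark.** Let $g$ be a piecewise polynomial profile whose first discontinuous derivative is $g^{(j)}$. Then $g$ has exact order $j+\frac12$.

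To see this for $j=0$, let $Y,Z$ be standard normal with correlation $e^{-t}$. They fall on opposite sides of a given jump with probability of order $t^{1/2}$, and the continuous part of $g$ contributes $O(t)$. Thus, as $t\to0$,

$$2\sum_k c_k^2(1-e^{-kt})=E(g(Y)-g(Z))^2\asymp t^{1/2}.$$

Taking $t=1/k$ gives $\tau_k\le Ck^{-1/2}$. It follows that $ct^{1/2}\le Ctk^{1/2}+\tau_k$, and $t=\varepsilon/k$ with $\varepsilon$ small gives $\tau_k\ge ck^{-1/2}$. In particular, the degrees in $[k,C'k]$ carry mass of order $k^{-1/2}$ if $C'$ is large.

For general $j$, the coefficients of $g^{(j)}$ are $\sqrt{(k+1)\cdots(k+j)}\,c_{k+j}$, so $\tau_k(g)\asymp k^{-j-1/2}$. The same argument applies to $g(2\,\cdot)$.

*Proof of Theorem 3.* The function $f$ is homogeneous of degree one and satisfies (1.3) with $s=\frac12$. It is the $L^2$ limit of $(|x+ty|-|x|)/t$ as $t\to0$, so $R_2(f)=0$.

Suppose the series converges. Then $\|s_m\|\to0$, and the ridge functions $\varphi_m=s_{m-1}-s_m$ satisfy $\sum_{i>m}\|\varphi_i\|^2=\|s_m\|^2$. By Cauchy–Schwarz,

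$$\sum_{2^j<i\le2^{j+1}}\|\varphi_i\|\le2^{j/2}\|s_{2^j}\|,$$

which is summable by Cauchy's condensation test. So $f=\sum\varphi_i$ with $\sum\|\varphi_i\|<\infty$.

For $k\ge1$, $\sin k\theta$ is a form of degree $k$ in $(\cos\theta,\sin\theta)$. Hence there is a continuous linear functional $\Lambda_k$, vanishing on the other Hermite degrees, with

$$\Lambda_k\,h_k(x\cos\theta+y\sin\theta)=\sin k\theta .$$

Every ridge function $\varphi$ has $\sum_k(\Lambda_k\varphi)^2\le\|\varphi\|^2$. By Minkowski's inequality, $\sum_k(\Lambda_kf)^2<\infty$.

Differentiating at $\theta=0$ gives $\Lambda_k(y\,h_{k-1}(x))=\sqrt k$. If $\mathrm{sign}\,x=\sum c_kh_k(x)$, we conclude that $\sum kc_{k-1}^2<\infty$. Then $\mathrm{sign}\,x$ would have a square integrable weak derivative, which is false. ■

*Proof for Application 4.* Let $b_1,\dots,b_m$ be the chosen directions, and let $\theta>0$ be the least angle between $a=a_i$ and the $\pm b_j$. Choose $u_j=a+z_j$ orthogonal to $b_j$, with $z_j\perp a$ and $|z_j|\le\cot\theta$. Put $k=\lceil m^2/\sin^2\theta\rceil$, and let $\Psi$ be the symmetrization of

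$$u_1\otimes\dots\otimes u_m\otimes a^{\otimes(k-m)}.$$

Then $\Psi\perp V_k$ and $\langle\Psi,a^{\otimes k}\rangle=1$.

For a uniform random permutation $\pi$ of $k$ letters, let $Z=\#\{j\le m:\pi(j)\le m\}$. Since $E\binom Zt\le(m^2/k)^t/t!$,

$$\|\Psi\|^2\le E(1+\cot^2\theta)^Z\le\exp(m^2\cot^2\theta/k)\le e.$$

So $\delta_k^2\ge1/e$, and (2.6) gives $k^{-\beta}\le C\|r_m\|^2$. Therefore $\sin\theta\le Cm\|r_m\|^{1/\beta}$. Now use Application 1, which applies because a polynomial is itself a finite ridge sum. ■

## 3. Some Generalizations

Extendibility was needed to compare the error on the design with the error on a wider one. For a general function, this comparison can be arranged by working on several trimmed designs at once.

Let $\Omega$ be bounded, convex and open, with $0\in\Omega$. Fix $0<\lambda<1$ and $0<\varepsilon\le\frac12$. Put

$$J=\lceil\log_2(1/\varepsilon)\rceil,\qquad\Omega_j=\Big(1-\frac{j(1-\lambda)}J\Big)\Omega\qquad(0\le j\le J).$$

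*Trimmed projection pursuit* keeps a single set $A$ of directions, initially empty. In each round, for $j=1,\dots,J$, it computes the backfitted residual for the uniform design on $\Omega_j$ and finds a direction satisfying (1.2) for that design. It then adds all $J$ directions to $A$.

**THEOREM 4.** *Let $\|f\|_{L^2(\Omega)}\le1$, and suppose that for some $s>0$ and all $y$,*

$$\|f(\cdot-y)-f\|_{L^2(\Omega\cap(\Omega+y))}\le M|y|^s.$$

*Let $R_n(f)$ be the best error in $L^2(\Omega)$. For every $n\ge1$, after choosing at most $Cn\log^{p+3}(1/\varepsilon)$ directions, trimmed projection pursuit has error at most $C\{R_n(f)+\varepsilon\}$ in $L^2(\lambda\Omega)$. The constant depends only on $\Omega,\lambda,M,s$.*

*Proof.* By convexity, $\Omega_{j-1}$ contains the $c/J$-neighborhood of $\Omega_j$. Dilate space by a factor $CJ\ge1$ and renormalize $f$ to keep its norm. We may then use Proposition 1 with $w=1_{\Omega_j}$, $\omega=1_{\Omega_{j-1}}$ and $H\le CJ^{p-1}$. Condition (1.3) holds with the same $M$. Take $L=\lceil J/s\rceil$.

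Let $D_j$ be the distance from $f$ to $\Pi_A$ in $L^2(\Omega_j)$. Then $1\ge D_0\ge\dots\ge D_J$, and no $D_j$ increases as $A$ grows. Suppose that at the start of a round

$$D_J>c_0^{-1}\{R_n(f)+(M+1)\varepsilon\}.\tag{3.1}$$

Then $D_0/D_J<2^J$, so $D_{j-1}\le2D_j$ for some $j$. For this $j$, (2.2) holds with $g=f$ and $\kappa=2$. The round therefore multiplies $D_1\cdots D_J$ by a factor of at most $\exp\{-c/(nJ^p)\}$.

This product starts at no more than $1$, and it exceeds $2^{-J^2}$ while (3.1) holds. So (3.1) fails after at most $CnJ^{p+2}$ rounds, each of which adds at most $J$ directions. ■

In particular, suppose $R_n(f)=O(n^{-\alpha})$ and a budget of $m$ directions is given. Taking $\varepsilon=e^{-\log^2m}$ gives an interior error $O(m^{-\alpha})$, up to a power of $\log m$, with no knowledge of $\alpha$.
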